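# Collaborative Filtering at the Shannon Limit with Power-Law Activity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the co-clustering model of collaborative filtering, in which $U$ users and $M$ items each fall into $K$ hidden clusters and differ widely in activity. Identifying the clusters takes at least about $(U+M)\log K/C$ ratings, where $C$ is the capacity of the rating noise.

For polynomially many clusters and a general activity profile, we show that the optimal asymptotic error rate is given by the global maximum of an explicit function of two variables. A polynomial-time algorithm, started from a small information-rich core, reaches the lowest stable point of the same function. Beyond that point, predictors of degree $M^{\Omega(1)}$ do no better than chance. All constants are sharp.

For Zipf profiles with exponents $\gamma_1,\gamma_2$, this gives a dichotomy. If $\gamma_1+\gamma_2\ge1$, the algorithm is statistically optimal. If $\gamma_1+\gamma_2<1$, low-degree predictors fail even with polynomially more ratings. When $U=M$ and both sides share a profile, exactly one profile lets the algorithm attain the Shannon limit: the power-law degree distribution with exponent three.

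## 1 Introduction

A recommender system predicts preferences from a sparse and noisy rating matrix. The ratings are spread unevenly, with a few users and items accounting for a large share. Zhu, Wu, Ying and Srikant [1] called these entities *information-rich*. They showed that a similarity-based algorithm can use them to classify the *information-sparse* majority.

Their work leaves open how much this heterogeneity is worth, and what form of it is best. It could help in two ways.

**Statistical value.** Concentrating the ratings might reduce the number needed to determine the matrix.

**Computational value.** It might make a matrix that is already determined easier to find.

We quantify both. Heterogeneity never lowers the statistical threshold for recovering almost all entries. The right heterogeneity, however, lets a simple algorithm attain that threshold with the optimal constant.

### 1.1 Prior Work

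The block-constant model and its channel-coding interpretation are due to Aditya, Dabeer and Dey [2]. Xu et al. [3] studied random blocks under uniform sampling. They gave an exponential-time method using order $M\sqrt{K\log M}$ noiseless ratings, and a convex method using order $MK\log M$ ratings under a conjecture. Gao et al. [4] found minimax estimation rates up to constants. The co-clustering guarantee in [1] has two activity levels, and its conditions require $\omega(M\sqrt{K\log M})$ ratings.

Low-degree lower bounds for estimation were introduced by Schramm and Wein [5]. We use their cumulant method, in a dual form in the spirit of [6]. Sharp low-degree thresholds of spectral type are known for homogeneous block models [6, 7]. Constant-degree polynomials match message passing in rank-one estimation [8]. Even [9] located thresholds for clustering with uniformly missing data, up to logarithmic factors. Gulikers et al. [10] studied degree heterogeneity with a fixed number of communities.

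The closest algorithm to ours is that of Meka, Jain and Dhillon [11], who complete noiseless low-rank matrices from power-law samples by a cascade. Using irregularity to bring successive decoding to capacity is an idea from coding theory [12, 13, 14]. So is comparing optimal and iterative decoding through a derivative of the entropy [15]. The general picture of global versus local maxima comes from statistical physics [16].

To our knowledge, the exact error rates, the matching computational converse and the capacity-achieving profile below are new.

### 1.2 Our Results

1. We find the optimal asymptotic error rate for a general activity profile (Theorem 1).
2. We identify entities that a polynomial-time cascade classifies under arbitrary independent sampling (Theorem 2). An entity needs just over $\log K/C$ ratings with entities already classified.
3. We prove a converse with the same constant for predictors of polynomially large degree (Theorem 3). It is unconditional, but does not cover all polynomial-time algorithms.
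4. We derive the dichotomy at $\gamma_1+\gamma_2=1$ and identify the Zipf profile that attains the Shannon limit (Theorem 4).

## 2 Model

Users and items are called *entities*. Put $n=U+M$, and let $M\to\infty$ with $U/n\to\nu_1>0$ and $M/n\to\nu_2>0$. Throughout,
$$M^\kappa\le K\le \sqrt M/\log M$$
for a fixed $\kappa>0$. There is a fixed number $G\ge2$ of rating levels. Logarithms are natural.

**Condition 1 (Random Clusters).** The labels $z_v$ of the entities are independent and uniform on $[K]$. Independently, the table $W\in[G]^{K\times K}$ has independent uniform entries. The preference matrix $\mathbf B$ has entries $b_{um}=W(z_u,z_m)$.

**Condition 2 (Biased Rating).** Each user–item pair $e$ is observed with probability $\alpha_e$, independently of everything else. Its rating $r_e$ is $b_e$ passed through an independent copy of the channel
$$Q(g\mid b)=\begin{cases}p,&g=b,\\ q:=\frac{1-p}{G-1},&g\ne b,\end{cases}$$
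where $p\in(1/G,1)$ is fixed.

Write $\Omega$ for the set of observed pairs. The capacity of $Q$, and the number of ratings needed to convey one label, are
$$C=p\log(Gp)+(1-p)\log(Gq),\qquad \ell=\frac{\log K}{C}.$$

**Condition 3 (Information-Rich Core).** With $L=\lceil10K\log K\rceil$, we have $\alpha_{um}=1$ for all $u,m\le L$. These $2L$ entities form the *core*.

**Condition 4 (Activity Profile).** Let $f_1,f_2$ be fixed nonincreasing, right-continuous probability densities on $(0,1)$, with distribution functions $F_1,F_2$. Assume that $x^{\gamma_i}f_i(x)$ is bounded above and away from zero, for some $\gamma_i\in[0,1)$. Put
$$a_u=F_1(\tfrac uU)-F_1(\tfrac{u-1}U),\qquad a'_m=F_2(\tfrac mM)-F_2(\tfrac{m-1}M).$$
Except on core pairs, $\alpha_{um}=\min\{1,Na_ua'_m\}$, where $N=\lambda n\ell$ and $\lambda>0$ is fixed.

The *error rate* of an estimator is $(UM)^{-1}\sum_e\Pr(\hat b_e\ne b_e)$. Guessing has error rate $1-1/G$.

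### 2.1 Remarks on the conditions

1. Condition 4 says that users choose items in proportion to popularity. The expected number of ratings is $(1+o(1))N$, so $\lambda=1$ is the Shannon limit.
2. The core holds $O(M)=o(N)$ ratings. Neither its labels nor $W$ are given to the algorithm.
3. If $\gamma_1+\gamma_2>1$ and $K\le M^{\kappa'}$ with $\kappa'<1-1/(\gamma_1+\gamma_2)$, then $Na_La'_L\to\infty$. In this case the profile supplies the core by itself.
4. The table is random as in [3], whereas [1] allows any separable table. Call $W$ *$\mu$-separable* if any two rows, and any two columns, agree in at most $\mu K$ places, where $\mu<1$. Theorem 2(c) covers all such tables.

## 3 Main Results

On $[0,1]^2$, define
$$\Psi(x,y)=\lambda F_1(x)F_2(y)-\nu_1x-\nu_2y .$$
Consider the most active fraction $x$ of users and fraction $y$ of items. In units of $n\log K$, the function $\Psi$ is the capacity of their mutual ratings minus the entropy of their labels.

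Set $f_i(1)=0$. A point $(x,y)\in(0,1]^2$ is *stable* for $\lambda$ if
$$\lambda f_1(x)F_2(y)\le\nu_1\quad\text{and}\quad\lambda f_2(y)F_1(x)\le\nu_2 .$$
The point $(1,1)$ is always stable. Let $(x_c,y_c)$ be the coordinatewise infimum of the stable points.

Call $\lambda$ *regular* if $\Psi$ has a unique maximizer $(x_s,y_s)$ and $x_c,y_c$ are continuous at $\lambda$. All but countably many $\lambda$ are regular (Section 6.1). The statistical and computational thresholds are
$$\lambda_s=\inf\{\lambda\text{ regular}:x_s=y_s=1\},\qquad \lambda_c=\inf\{\lambda:x_c=y_c=1\}.$$
Since $\Psi(1,1)=\lambda-1$ and $\Psi(0,0)=0$, we always have $\lambda_s\ge1$.

### 3.1 The Statistical Limit

**Theorem 1.** *Assume Conditions 1, 2 and 4, with or without the core. For regular $\lambda$, the minimum error rate over all estimators converges to*
$$(1-1/G)(1-x_sy_s).$$

### 3.2 The Computational Limit

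For a set $S$ of entities, let $\alpha(v,S)$ be the expected number of ratings between $v$ and $S$. Define $\mathrm{cl}(t)$ by starting with $S$ equal to the core and repeatedly adding any $v$ with $\alpha(v,S)\ge t$.

Section 4 describes the algorithm Cascaded Co-Clustering for Recommendation (CCR), which has an integer parameter $\theta$.

**Theorem 2.** *Assume Conditions 1–3. Fix $\epsilon>0$ and take $\theta=\lceil(1+\epsilon)\ell\rceil$.*

*(a) CCR recovers $b_{um}$ with probability $1-o(1)$, uniformly over $u,m\in\mathrm{cl}((1+2\epsilon)\ell)$.*

*(b) Assume also Condition 4 with $\lambda$ regular. For every $\xi>0$ and all sufficiently small $\epsilon$, the error rate of CCR is at most*
$$(1-1/G)(1-x_cy_c)+\xi+o(1).$$

*(c) Assume Condition 4 with $\lambda_c<\infty$, and replace $W$ by any fixed $\mu$-separable table. Take $\theta=\lceil A\log M\rceil$ instead. For sufficiently large constants $A$ and then $\lambda$, CCR recovers all of $\mathbf B$ with probability $1-o(1)$, from $O(M\log M)$ ratings.*

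For the converse, fix a set $S$ of entities. Let $\mathcal H$ consist of $W$, $\Omega$, the labels of $S$, and all ratings with an endpoint in $S$. An *$(S,D)$-predictor* is a real-valued function that, for each value of $\mathcal H$, is a sum of functions of at most $D$ of the remaining ratings.

The dependence on $\mathcal H$ is unrestricted. The class contains all degree-$D$ polynomials in the ratings. It also contains all procedures that adaptively read at most $D$ remaining ratings. For $D=K^c$, this includes any fixed number of rounds of CCR started from $S$.

**Theorem 3.** *Assume Conditions 1 and 2. For each $\epsilon\in(0,1/2]$ there is $c\in(0,\epsilon]$ with the following property.*

*(a) Suppose that*

- *$\alpha(v,S)\le(1-\epsilon)\ell$ for all $v\notin S$;*
- *$\alpha_e\le K^{-\epsilon}$ when exactly one endpoint of $e$ is in $S$;*
- *$\alpha_e\le K^c/n$ when neither endpoint is in $S$.*

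*Then, uniformly over pairs $e_0$ with an endpoint outside $S$, levels $g$, and $(S,K^c)$-predictors $\phi$,*
$$E\big(\phi-\mathbf 1_{b_{e_0}=g}\big)^2\ \ge\ \frac1G\Big(1-\frac1G\Big)-o(1).\tag{1}$$

*(b) Assume Conditions 3 and 4 with $\lambda$ regular. For every $\xi>0$, part (a) applies, for some $\epsilon$, to a set $S$ spanning at most a fraction $x_cy_c+\xi+o(1)$ of the pairs.*

Up to $o(1)$, the right side of (1) is the loss of the constant predictor $1/G$. Thus almost every entry is either recovered by CCR or unpredictable in this class.

### 3.3 Power-Law Activity

The *Zipf profile* is $F_i(x)=x^{1-\gamma_i}$.

**Theorem 4.** *Assume Conditions 1–4. For a Zipf profile,*
$$\lambda_s=\max\Big\{1,\ \frac{\nu_1}{1-\gamma_1},\ \frac{\nu_2}{1-\gamma_2}\Big\},$$
*and the following hold.*

*(a) If $\gamma_1+\gamma_2\ge1$, then CCR comes arbitrarily close to the optimal error rate at every regular $\lambda$. In particular, $\lambda_c=\lambda_s$.*

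*(b) If $\gamma_1+\gamma_2<1$, then $\lambda_c=\infty$. There is $c'>0$ such that, even for $N$ as large as $MK^{c'}$, Theorem 3(a) applies to a set spanning a vanishing fraction of the pairs.*

*(c) We have $\lambda_c=1$ if and only if $(\gamma_1,\gamma_2)=(\nu_2,\nu_1)$.*

*Moreover, among all profiles with $F_1=F_2$ and $\nu_1=\nu_2$, only $F_i(x)=\sqrt x$ has $\lambda_c=1$.*

Table 1 summarizes the symmetric case. The expected degrees then follow a power law with exponent $1+1/\gamma$.

| Zipf exponent | Degree exponent | $\lambda_s$ | $\lambda_c$ |
|---|---|---|---|
| $0\le\gamma<1/2$ | above 3, or uniform | $1$ | $\infty$ |
| $\gamma=1/2$ | 3 | $1$ | $1$ |
| $1/2<\gamma<1$ | below 3 | $\frac1{2(1-\gamma)}$ | $\frac1{2(1-\gamma)}$ |

*Table 1: Thresholds in units of the Shannon limit, for $U=M$ and $\gamma_1=\gamma_2=\gamma$.*

## 4 Algorithm

The first two steps use similarity and voting, as in [1]. The third is a cascade, as in [11]. For a random table, take $\mu=2/3$.

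**Cascaded Co-Clustering for Recommendation (CCR)**

(i) Join two core users if their ratings agree on at least a fraction
$$p^2+(G-1)q^2-(1-\mu)(p-q)^2/2$$
of the core items. The connected components define their labels $\hat z$. Treat the core items likewise.

(ii) Estimate each entry of the table by a plurality vote in the corresponding core block. Call the result $\hat W$.

(iii) While some unlabelled entity has ratings with at least $\theta$ labelled entities, take the first such entity. Call the first $\theta$ of those neighbours its *parents*. A user $u$ receives the label $k$ maximizing
$$\#\{\text{parents }m:\ r_{um}=\hat W(k,\hat z_m)\}.$$
Items are treated symmetrically.

(iv) Predict $\hat W(\hat z_u,\hat z_m)$ if both entities are labelled. Otherwise guess uniformly.

For $\theta=O(\log M)$, computing the labels and the table takes time $O(|\Omega|+MK\log M)$.

## 5 Performance Evaluation

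We evaluate the theorems on two further examples. No experiments are reported.

**Two activity levels.** Follow the sampling rule of [1], taking the core as the information-rich entities. A rich–sparse pair is observed with probability $\beta$, and a sparse–sparse pair with probability $\alpha$.

If $\beta L\ge(1+2\epsilon)\ell$, Theorem 2(a) gives vanishing error even when $\alpha=0$. If $\beta L\le(1-\epsilon)\ell$, Theorem 3(a) applies even when $\alpha=K^c/n$. Polynomially many ratings per sparse entity therefore do not move the threshold.

**A finite gap.** Let $U=M$ and $F_1=F_2=F$, with density $f$. Stable points are closed under swapping coordinates and taking minima, so $1/\lambda_c=\inf_{0<x<1}2f(x)F(x)$.

Take $F(x)=(\sqrt x+x)/2$, an equal mixture of the optimal and uniform profiles. Then $2fF=\frac14+\frac34\sqrt x+\frac x2$, so $\lambda_c=4$. On the other hand, $F(x)F(y)\le(x+y)/2$ gives $\lambda_s=1$.

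## 6 Proofs

### 6.1 Notation

"With high probability" (w.h.p.) means with probability $1-o(1)$. The constant $\delta>0$ depends only on $G,p,\epsilon$ and may decrease from line to line. For a set $A$ of entities, $\partial A$ is the set of pairs with an endpoint in $A$. For weights $w_e$, write $w(\partial A)=\sum_{e\in\partial A}w_e$.

Let $\chi_g(b)=\mathbf 1_{b=g}-1/G$. Then
$$Q(g\mid b)=\tfrac1G+(p-q)\chi_g(b),\qquad \sum_gQ(g\mid b)Q(g\mid b')=\tfrac1G+(p-q)^2\chi_b(b').\tag{2}$$

Under Condition 4,
$$\sum_{u,m}|\alpha_{um}-Na_ua'_m|=o(N).\tag{3}$$
Indeed, for fixed $\xi>0$, the terms with $u>\xi U$ and $m>\xi M$ eventually vanish. The others sum to at most $L^2+N(F_1(\xi)+F_2(\xi))$.

Write $\vee,\wedge$ for coordinatewise maximum and minimum. Since the $F_i$ increase, stable points are closed under $\wedge$, and
$$\Psi(P\vee P')+\Psi(P\wedge P')\ge\Psi(P)+\Psi(P').\tag{4}$$

The function $\lambda\mapsto\max\Psi$ is convex. Where it is differentiable, all maximizers share the value of $F_1F_2$, and hence of $\nu_1x+\nu_2y$. By (4), the join of two maximizers is a maximizer, so they coincide. Also, $x_c,y_c$ are nondecreasing in $\lambda$. Hence only countably many $\lambda$ are not regular.

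### 6.2 Proof of Theorem 1

For a labelling $z'$, let $A(z')$ be the set of entities it mislabels. Let $b'_e$ be its entries under $W$, and put $d_e=\chi_{b_e}(b'_e)$.

**Lemma 1.** *W.h.p. over $(W,z)$, for all $z'$ and all products $R$ of a set of users and a set of items,*
$$\Big|\sum_{e\in R\cap\partial A(z')}d_e\Big|\le6UMK^{-1/4},\qquad \Big|\sum_{e\in R\cap\partial A(z')}\alpha_ed_e\Big|=o(N),$$
*where the second bound is uniform.*

*Proof.* The set $R\cap\partial A(z')$ splits into two products. In one all users are mislabelled, and in the other all items are. By symmetry, consider the first kind.

Each user chooses to be absent or to take a wrong label. Each item chooses to be absent or to take any label. The sum is additive over users when the item choices are fixed, and conversely. Its extremes are therefore attained by choices that are constant on true clusters. This leaves at most $(K+1)^{2K}$ sums of the form
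$$\sum_{k\in X,\,l\in Y}n_kn'_l\Big(\mathbf 1_{W(k,l)=W(\sigma(k),\sigma'(l))}-\tfrac1G\Big),\qquad \sigma(k)\ne k .$$
Here $n_k,n'_l$ are the cluster sizes, and w.h.p. all products $n_kn'_l$ are at most $4UM/K^2$.

The graph with edges $\{k,\sigma(k)\}$ has at most one cycle per component, so it is 3-colourable. Restrict $k$ to one colour and condition on the rows of the other colours. The terms are then independent and centred. By Hoeffding's inequality, their sum exceeds $UMK^{-1/4}$ in absolute value with probability at most $2e^{-K^{3/2}/8}$. A union bound gives the first claim.

For the second, apply (3) and discard pairs with $u\le\xi U$ or $m\le\xi M$. This costs $N(F_1(\xi)+F_2(\xi))+o(N)$. On the remaining pairs,
$$Na_ua'_m=N\int_0^\infty\!\!\int_0^\infty\mathbf 1_{a_u>s}\mathbf 1_{a'_m>t}\,ds\,dt$$
is a mixture of indicators of products, with total mass $O_\xi(N/UM)$. Apply the first claim and let $\xi\to0$. ∎

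Let $R_s$ be the product of the first $\lceil x_sU\rceil$ users and the first $\lceil y_sM\rceil$ items. We use two observation schemes, writing $w_e$ for the expected number of ratings of $e$.

- **Scheme I.** Keep only ratings in $R_s$, each independently with probability $1-\rho$, where $\rho=1/\log M$. Thus $w_e=(1-\rho)\alpha_e\mathbf 1_{e\in R_s}$.
- **Scheme II.** Keep all ratings. Also give each pair an independent extra rating with probability $\tau N/UM$, for fixed $\tau>0$. Thus $w_e=\alpha_e+\tau N/UM$.

In either scheme, let $Z_A$ be the sum of the likelihood ratios of $z'$ to $z$, given $W$, over all $z'$ with $A(z')=A$.

**Lemma 2.** *In either scheme, w.h.p., simultaneously for all $A$,*
$$\log Z_A\le|A|\log K-C\,w(\partial A)+o(N).$$

*Proof.* Fix $(W,z)$ as in Lemma 1. Let $\Lambda_A(z')$ be the sum of $\log(GQ(r\mid b'_e))$ over the ratings $r$ of pairs $e\in\partial A$. Then
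$$Z_A=e^{-\Lambda_A(z)}\sum_{z':A(z')=A}e^{\Lambda_A(z')}.$$
For each $z'$ in this sum, independence, (2) and Lemma 1 give
$$Ee^{\Lambda_A(z')}\le\exp\Big(G(p-q)^2\sum_{e\in\partial A}w_ed_e\Big)=e^{o(N)}.$$
By Markov's inequality, the sum is at most $K^{|A|}e^{n+o(N)}$ except with probability $e^{-n}$.

Next, $\Lambda_A(z)$ is a sum of independent bounded terms, with mean $Cw(\partial A)$ and variance $O(N)$. By Bernstein's inequality, it deviates by $N(n/N)^{1/4}$ with probability $e^{-\Omega(\sqrt{nN})}$. Since $n=o(N)$, a union bound over the $2^n$ sets $A$ finishes the proof. ∎

**Achievability.** We may assume $x_sy_s>0$. Suppose first that $W$ is known. In Scheme I, take a maximum-likelihood labelling of the entities of $R_s$. Its set $A$ of mistakes satisfies $Z_A\ge1$.

Suppose it labels $xU$ users and $yM$ items correctly. Since $a_u,a'_m$ are nonincreasing,
$$w(\partial A)\ge N\big(F_1(x_s)F_2(y_s)-F_1(x)F_2(y)-o(1)\big).$$
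Lemma 2 and $CN=\lambda n\log K$ give $\Psi(x,y)\ge\Psi(x_s,y_s)-o(1)$. The maximizer is unique, so w.h.p. $|A|=o(n)$. It follows that $\alpha(\partial A)=o(N)$.

When $W$ is unknown, run this procedure for all $G^{K^2}=e^{o(M)}$ tables. Select the candidate that agrees most often with the discarded ratings in $R_s$, counting only pairs with $\alpha_e\le1/2$.

Condition on $(W,z)$ and the retained data. Each non-retained pair of this kind carries a discarded rating independently, with probability in $[\rho\alpha_e,2\rho\alpha_e]$. Only $O(N)$ pairs of $R_s$ are excluded w.h.p., and $\alpha_e=\Omega(N/UM)$ throughout.

Compared with the true matrix, the candidate for $W$ loses $o(M)$ agreements in expectation. A candidate with $\xi UM$ errors in $R_s$ loses $\Omega(\xi M)$. By Bernstein's inequality and a union bound, all scores are w.h.p. within $o(M)$ of their means. The selected candidate thus has $o(UM)$ errors in $R_s$. Guessing elsewhere gives the stated rate.

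**Converse.** Let $\mathcal D$ be the data together with $W$, and let $\mathcal D'$ be the extra data of Scheme II. Reveal the labels of the entities of $R_s$. Each rating outside $R_s$ carries at most $C$ nats about the other labels, so
$$H(z\mid\mathcal D)\ge n\log K\,\big[\Psi(x_s,y_s)-\Psi(1,1)-o(1)\big].$$

On the other hand, $H(z\mid\mathcal D,\mathcal D')=E\log\sum_AZ_A$. This logarithm lies between $0$ and $n\log K$ plus a constant times the number of ratings. The exceptional event in Lemma 2 therefore contributes $o(N)$. Let $(x_\tau,y_\tau)$ maximize $\Psi(x,y)-\tau\lambda(1-xy)$. Lemma 2 gives
$$H(z\mid\mathcal D,\mathcal D')\le n\log K\,\big[\Psi(x_\tau,y_\tau)-\tau\lambda(1-x_\tau y_\tau)-\Psi(1,1)+o(1)\big].$$
Subtracting,
$$I(z;\mathcal D'\mid\mathcal D)\ge C\tau N(1-x_\tau y_\tau)-o(N).$$

Let $r'_e$ be a fresh rating of $e$, and put $\iota_e=I(z;r'_e\mid\mathcal D)\le C$. Extra ratings are independent given $(z,\mathcal D)$, so $I(z;\mathcal D'\mid\mathcal D)\le(\tau N/UM)\sum_e\iota_e$. As $\tau\to0$, uniqueness gives $(x_\tau,y_\tau)\to(x_s,y_s)$. Hence
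$$\sum_e\iota_e\ge C\,UM(1-x_sy_s-o(1)).$$

Achievability and Fano's inequality show that $\sum_{e\in R_s}\iota_e\le\sum_{e\in R_s}H(b_e\mid\mathcal D)=o(UM)$. Therefore $\sum_{e\notin R_s}(C-\iota_e)=o(UM)$.

Finally, $C-\iota_e=\log G-H(r'_e\mid\mathcal D)$. By Pinsker's inequality and (2), the posterior of $b_e$ is asymptotically uniform for all but $o(UM)$ pairs outside $R_s$. No estimator beats guessing on these pairs. ∎

### 6.3 Proof of Theorem 2

**The core.** By Hoeffding's inequality, a random table is w.h.p. $2/3$-separable. Fix any $\mu$-separable table and the labels of two core users. Their agreements on different core items are independent.

By (2), the agreement probability is $p^2+(G-1)q^2$ if their labels coincide. Otherwise it is smaller by at least $(1-\mu)(p-q)^2$. Each comparison in step (i) thus errs with probability $e^{-\Omega(L)}$.

By Chernoff's bound, each cluster has at least $5\log K$ core members, except with probability $K^{-5/4}$. Each vote on a true block then errs with probability $e^{-\Omega(\log^2K)}$. So w.h.p. steps (i) and (ii) recover the core labels and $W$, up to a renaming of clusters that we ignore.

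**All sets of columns are good codes.** Put $h=\lceil\sqrt\ell\rceil$ and $j=\theta-h$, so eventually $j\ge(1+\epsilon/2)\ell$. The capacity $C$ equals the binary divergence $d(p\|1/G)$. Choose $1/G<p'<p''<p$ with
$$(1+\epsilon/2)\,d(p'\|1/G)\ge(1+\epsilon/4)C.$$

Given $j$ distinct columns, send those entries of a uniform row through $Q$. Say that a *failure* occurs if that row agrees with the output in fewer than $p''j$ places, or if another row agrees in at least $p'j$ places.

**Lemma 3.** *W.h.p. over $W$, every set of $j$ columns has failure probability at most $K^{-\delta}$. The same holds with rows and columns exchanged.*

*Proof.* The first kind of failure has probability at most $e^{-2(p-p'')^2j}$ for every table.

Let $X_k$ be the probability, over the noise, that some row $k'<k$ has at least $p'j$ agreements when row $k$ is sent. It depends only on rows $1,\dots,k$. Averaged over row $k$, the output is uniform, so
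$$E[X_k\mid\text{rows }1,\dots,k-1]\le Ke^{-j\,d(p'\|1/G)}\le K^{-\epsilon/4}.$$
By Azuma's inequality, $K^{-1}\sum_kX_k\le K^{-\epsilon/4}+K^{-1/4}$ except with probability $e^{-\sqrt K/2}$. Rows $k'>k$ are handled in reverse order. There are only $e^{O(\log^2K)}$ sets of columns. ∎

**Errors do not accumulate.** Fix such a $W$, and fix $\Omega$. The order of the cascade and the parents depend only on $\Omega$. Since $h\to\infty$ and $K\ge M^\kappa$,
$$(\theta^2K^{-\delta})^h=o(1/n).\tag{5}$$

An entity's parents have fewer than $j$ distinct true labels with probability at most $(\theta^2/K)^h$. So w.h.p. this never happens.

Call an entity *unreliable* if a failure occurs on its first $j$ parents with distinct true labels, evaluated using those true labels. Reveal the labels and the parent ratings in cascade order. By Lemma 3, each entity is unreliable with conditional probability at most $K^{-\delta}$. Any $h$ given entities are thus all unreliable with probability at most $K^{-\delta h}$. By (5), w.h.p. no entity has $h$ unreliable parents.

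On these events, every reliable entity in the cascade is labelled correctly, by induction. Fewer than $h$ of its parents are mislabelled, and only $h$ parents lie outside the selected $j$. Its true label therefore scores at least $p''j-h$, while every other label scores less than $p'j+2h$. The first number is larger for large $M$.

Hence, uniformly over $\Omega$, each entity reached by CCR is correct with probability $1-o(1)$.

**Part (a).** Order $\mathrm{cl}((1+2\epsilon)\ell)$ as it is constructed. Call a non-core member *deficient* if it has fewer than $\theta+h$ ratings with earlier members. These events involve disjoint sets of pairs, so they are independent. Each has probability at most $K^{-\delta}$, by Chernoff's bound.

By (5), w.h.p. no non-deficient member has $h$ deficient entities among its first $\theta+h$ earlier neighbours. By induction, CCR then reaches every non-deficient member. This proves (a).

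**Part (b).** Let $t=\Theta(\ell)$. Let $i_1,i_2\ge L$ be maximal such that $\mathrm{cl}(t)$ contains the first $i_1$ users and the first $i_2$ items. Put
$$x=\min\{1,(i_1+1)/U\},\qquad y=\min\{1,(i_2+1)/M\}.$$

If $i_1<U$, then $\sum_{m\le i_2}\min\{1,Na_{i_1+1}a'_m\}<t$. Only terms with $m\le\lceil t\rceil$ can be truncated, so
$$Na_{i_1+1}\big(F_2(i_2/M)-F_2(\lceil t\rceil/M)\big)<t .$$
The difference in parentheses is $(1-o(1))F_2(y)$, because $t/L\to0$, $F_2$ is concave, and $F_2(s)=\Theta(s^{1-\gamma_2})$. Also $a_{i_1+1}\ge f_1(x)/U$. Therefore
$$\lambda f_1(x)F_2(y)\le(t/\ell+o(1))\,\nu_1.\tag{6}$$
This is trivial when $i_1=U$, and the symmetric inequality holds for items.

With $t=(1+2\epsilon)\ell$, the point $(x,y)$ is eventually stable for $\lambda/(1+3\epsilon)$. Continuity of $x_c,y_c$ and part (a) show that CCR recovers a fraction at least $x_cy_c-\xi-o(1)$ of the entries when $\epsilon$ is small. Every other entry is either guessed, or predicted correctly with probability $1-o(1)$.

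**Part (c).** Take $t=2\theta$. For large $\lambda$, inequality (6) and $\lambda_c<\infty$ force $x=y=1$. Since the $f_i$ are bounded below on $(0,1)$, the last user and the last item also belong to $\mathrm{cl}(2\theta)$.

Each non-core entity has at least $\theta$ earlier neighbours, except with probability $e^{-\theta/4}$. So w.h.p. CCR reaches all entities.

With true parent labels, the score difference between the correct label and a given wrong one is a sum of $\theta$ independent terms in $[-1,1]$. Each has mean at least $(1-\mu)(p-q)$. All these differences are positive except with probability
$$nK\exp\big(-\theta(1-\mu)^2(p-q)^2/2\big)=o(1).$$
By induction, all labels are correct. ∎

### 6.4 Proof of Theorem 3

Since $\alpha_{e_0}=o(1)$, we may condition on $e_0\notin\Omega$. Given $\mathcal H$, the labels are independent. Let $\pi_v$ be the posterior of $z_v$, which is a point mass for $v\in S$.

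Given only $(W,z_S)$, the random vectors $\pi_v$ for $v\notin S$ are independent. Each has the uniform distribution as its mean.

The first lemma shows that an entity below capacity can predict neither one table entry nor a product of two. Its proof uses the strong-converse argument of channel coding [17].

**Lemma 4.** *W.h.p. over $(W,z_S)$, the following holds for all items $m\notin S$, rows $k\ne k'$ and levels $g,g'$. For both $\varphi\equiv1$ and $\varphi(l)=\chi_{g'}(W(k',l))$,*
$$E\Big[\,\Big|\sum_l\pi_m(l)\,\chi_g(W(k,l))\,\varphi(l)\Big|\ \Big|\ W,z_S\Big]\le K^{-\delta}.$$
*The symmetric statement holds for users.*

*Proof.* Let $k_1,\dots,k_j$ be the labels of the users in $S$ who rated $m$. By Chernoff's bound, $j\le(1-\epsilon/2)\ell$ except with probability $K^{-\delta}$.

The probability that $k$ occurs in this list is at most $\Sigma=\sum_{u\in S}\alpha_{um}\mathbf 1_{z_u=k}$. Since $\alpha_{um}\le K^{-\epsilon}$,
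$$Ee^{K^\epsilon\Sigma}\le e^{2\ell K^{\epsilon-1}}\le e.$$
Markov's inequality and a union bound show that w.h.p. $\Sigma\le K^{-\epsilon/2}$ for all $m,k$.

It remains to treat a fixed list that avoids $k$ and has $j\le(1-\epsilon/2)\ell$. For $o\in[G]^j$, put $Q_l(o)=\prod_iQ(o_i\mid W(k_i,l))$. Given the list, the expectation in the lemma is
$$\Delta=\frac1K\sum_o\Big|\sum_lQ_l(o)\,\chi_g(W(k,l))\,\varphi(l)\Big|.$$

Condition on all rows except $k$. The entries $\chi_g(W(k,l))$ are independent and centred. Cauchy–Schwarz, together with $\sum_l\pi(l)^2\le\max_l\pi(l)$, gives
$$(E\Delta)^2\le\frac1K\sum_o\max_lQ_l(o)\le K^{-\epsilon/4}+\Pr\Big(\sum_{i\le j}\eta_i>(1-\tfrac\epsilon4)\log K\Big).$$
The second inequality splits according to whether $G^jQ_l(o)\le K^{1-\epsilon/4}$. The $\eta_i$ are independent, equal to $\log(Gp)$ with probability $p$ and $\log(Gq)$ otherwise. Their sum has mean $jC\le(1-\epsilon/2)\log K$, so Hoeffding's inequality gives $E\Delta\le K^{-\delta}$.

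Changing one entry of row $k$ changes $\Delta$ by at most $1/K$. By McDiarmid's inequality, $\Delta\le K^{-\delta}+K^{-1/4}$ except with probability $e^{-2\sqrt K}$. There are only $e^{O(\log^2K)}$ choices of the list and of $k,k',g,g'$. ∎

**Reduction to cumulants.** Let $\Omega'$ be the set of observed pairs with no endpoint in $S$. Put $D=K^c$ and $X=\chi_g(b_{e_0})$.

For a set $T$ of pairs with no endpoint in $S$, and $\mathbf g\in[G]^T$, let $\Gamma_T(\mathbf g)$ be the joint cumulant, given $\mathcal H$, of $X$ and the variables $Q(g_e\mid b_e)$, $e\in T$. Define
$$Y=\sum_{T\subseteq\Omega',\,|T|\le D}\frac{\Gamma_T(r_T)}{\prod_{e\in T}Q(r_e\mid b_e)} .$$

Summing $\Gamma_T(\mathbf g)$ over any one coordinate gives zero, since the resulting cumulant has a constant argument. So, given the labels, the $T$-term has mean zero in each $r_e$ with $e\in T$. The terms are therefore orthogonal, and
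$$E[Y^2\mid\mathcal H]\le\sum_{T\subseteq\Omega',\,|T|\le D}q^{-|T|}\sum_{\mathbf g}\Gamma_T(\mathbf g)^2.\tag{7}$$

For $T'\subseteq\Omega'$ with $|T'|\le D$, the same property and the moment–cumulant recursion give
$$E[Y\mathbf 1_{r_{T'}=\mathbf g}\mid\mathcal H]=\sum_{T\subseteq T'}\Gamma_T(\mathbf g_T)\,E\Big[\prod_{e\in T'\setminus T}Q(g_e\mid b_e)\,\Big|\,\mathcal H\Big]=E[X\mathbf 1_{r_{T'}=\mathbf g}\mid\mathcal H].$$
Thus $E[\phi X\mid\mathcal H]=E[\phi Y\mid\mathcal H]$ for every $(S,D)$-predictor $\phi$. Consequently,
$$E[(\phi-X)^2\mid\mathcal H]\ge E[X^2\mid\mathcal H]-E[Y^2\mid\mathcal H].$$

Now $EX^2=\frac1G(1-\frac1G)$, and the class is closed under adding constants. It therefore suffices to prove $EY^2=o(1)$ for each fixed $(W,z_S)$ satisfying Lemma 4, uniformly. All expectations below are conditional on this choice.

**Bounding one cumulant.** Lemma 4, applied at an endpoint of $e_0$ outside $S$, gives $E\Gamma_\emptyset^2\le K^{-\delta}$.

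Let $|T|=t\ge1$. By independence, $\Gamma_T=0$ unless the graph $T^+=T\cup\{e_0\}$ is connected. Suppose it has $j+2$ vertices. Fix a spanning tree, which omits $s=t-j$ edges.

Put $g_{e_0}=g$. For $J\subseteq T^+$, let $E_J=E[\prod_{e\in J}\chi_{g_e}(b_e)\mid\mathcal H]$, so that $|E_J|\le1$. By (2), $\Gamma_T$ is $(p-q)^t$ times the cumulant of the variables $\chi_{g_e}(b_e)$, $e\in T^+$. In its expansion over partitions $\mathcal P$ of $T^+$, the absolute coefficients sum to at most $(t+1)^{t+1}$. Hence
$$E\Gamma_T(\mathbf g)^2\le(t+1)^{2t+2}\max_{\mathcal P}E\prod_{J\in\mathcal P}|E_J|.\tag{8}$$

At least $j/2+2$ vertices have degree at most two in the tree. Remove the endpoints of $e_0$ and of the omitted edges, and keep the larger side of the bipartition. This gives a set $I$ with $|I|\ge j/4-s$. By symmetry, suppose it consists of items.

Fix $\mathcal P$. For each $m\in I$, choose a block $J(m)$ containing an edge at $m$. For each block $J$ and user $u$, independently draw a label $\zeta^J_u$ from $\pi_u$. Put
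$$\psi_m=\sum_l\pi_m(l)\prod_{u:\,um\in J(m)}\chi_{g_{um}}\big(W(\zeta_u^{J(m)},l)\big).$$
Given the user labels, each $E_J$ factors over items. Bounding all other factors by one, we get
$$E\prod_J|E_J|\le E\prod_{m\in I}|\psi_m|.$$

The product inside $\psi_m$ has one or two factors. Say that $m$ has a *collision* if it has two and their user labels coincide. The vectors $\pi_m$ are independent of each other and of $\zeta$. Lemma 4 therefore gives
$$E\prod_{m\in I}|\psi_m|\le E\prod_{m\in I}\big(K^{-\delta}+\mathbf 1_{\text{collision at }m}\big).$$

The pairs of users that can collide form a forest, because their paths through $I$ lie in the spanning tree. These users are outside $S$. Each of their draws is uniform, and the draws of different users are independent. Removing leaves one at a time shows that any $i$ specified collisions occur with probability $K^{-i}$.

The last expectation is thus at most $(K^{-\delta}+1/K)^{|I|}$. Decrease $\delta$ once more, with $\delta\le\epsilon$, and fix it from now on. We obtain
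$$E\prod_J|E_J|\le K^{-\delta(j/4-s)}.\tag{9}$$

**Summation.** There are at most $n^j(t+2)^{2t}$ sets $T$ with given $t$ and $j$. Each lies in $\Omega'$ with probability at most $(K^c/n)^t$, independently of the posteriors. Since $n\ge K$,
$$n^{-s}K^{-\delta(j/4-s)}\le K^{-\delta t/4}.$$
Combining (7)–(9) and summing over $0\le j\le t$ gives
$$EY^2\le K^{-\delta}+\sum_{1\le t\le D}\Big[\frac Gq\,(D+2)^7K^{c-\delta/4}\Big]^t .$$
For $c=\delta/40$, the bracket is $O(K^{-\delta/20})$. This proves (a).

**Part (b).** By regularity and closure under $\wedge$, there are $\lambda'>\lambda$ and a point $(x,y)$ stable for $\lambda'$ with $xy\le x_cy_c+\xi$. Let $S$ consist of the first $\lceil xU\rceil$ users and $\lceil yM\rceil$ items. It eventually contains the core.

A user $u\notin S$ has $a_u\le f_1(x)/U$. Hence $\alpha(u,S)\le(\lambda/\lambda'+o(1))\ell$, and $\alpha_{um}=O(\ell M^{\gamma_2-1})$ for all $m$. Items are symmetric. Pairs with no endpoint in $S$ have $\alpha_e=O(\ell/M)$. The hypotheses of (a) hold for small $\epsilon$. ∎

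### 6.5 Proof of Theorem 4

Let $\lambda_0$ be the maximum in the statement. If $\lambda<\lambda_0$, then either $\Psi(1,1)<\Psi(0,0)$ or a partial derivative at $(1,1)$ is negative. So $(1,1)$ is not a maximizer.

If $\lambda\ge\lambda_0$, the weighted arithmetic–geometric mean inequality gives
$$\lambda x^{1-\gamma_1}y^{1-\gamma_2}\le\lambda x^{\nu_1/\lambda}y^{\nu_2/\lambda}\le\nu_1x+\nu_2y+\lambda-1.$$
So $(1,1)$ is a maximizer, and $\lambda_s=\lambda_0$. Theorems 1 and 2 also give $\lambda_s\le\lambda_c$.

**(a)** When $\gamma_1+\gamma_2\ge1$, the function $\Psi$ is concave. Let $P$ be stable and put $P_s=(x_s,y_s)$. At $P$, the partial derivative is nonpositive in each coordinate below one. Concavity gives $\Psi(P\vee P_s)\le\Psi(P)$.

By (4), $\Psi(P\wedge P_s)\ge\Psi(P_s)$, so uniqueness gives $P\ge P_s$. Thus $(x_c,y_c)\ge(x_s,y_s)$, and Theorems 1 and 2 give the claim.

**(b)** When $\gamma_1+\gamma_2<1$, the point $(x,x)$ is stable for all small $x$. Hence $\lambda_c=\infty$.

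Take $\epsilon=(1-\max_i\gamma_i)/2$, and let $c$ be as in Theorem 3. Put $x=K^{-c/3}$ and $c'=c(1-\gamma_1-\gamma_2)/3$. Let $S$ be the most active fraction $x$ of each side. It contains the core for large $M$.

For $N\le MK^{c'}$, the three quantities in Theorem 3(a) are respectively
$$O(K^{c'}x^{1-\gamma_1-\gamma_2})=O(1),\qquad O(K^{2c/3}M^{-2\epsilon}),\qquad O(K^{2c/3}/M).$$
All three hypotheses hold.

**(c)** By (a) and (b), $\lambda_c=1$ exactly when $\gamma_1+\gamma_2\ge1$, $\gamma_1\le\nu_2$ and $\gamma_2\le\nu_1$. Since $\nu_1+\nu_2=1$, these force equality.

Finally, let $F_1=F_2=F$ and $\nu_1=\nu_2=1/2$, and suppose $\lambda_c=1$. No point $(x,x)$ with $x<1$ is stable for any $\lambda>1$. Hence $(F^2)'=2fF\ge1$ almost everywhere. Since $F(0)=0$ and $F(1)=1$, we get $F(x)^2=x$. ∎

## 7 Conclusion

Uniform sampling already determines almost all of the preference matrix at the Shannon limit, but low-degree predictors cannot use that information. Information-rich entities supply an order in which the labels can be decoded. In the symmetric model with degree exponent three, almost every entity has just enough ratings with more active entities, so almost no rating is wasted.

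Three questions remain open. The first is whether Theorem 3 extends to all polynomial-time algorithms under a standard hardness assumption. The second is the best exponent $c'$ in Theorem 4(b). The third is the sharp limit for $K\gg\sqrt M$, where learning the table becomes the main cost.
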